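# Active Learning of Linear Separators under Arbitrary Distributions in Nearly Linear Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

The active Perceptron of Dasgupta, Kalai, and Monteleoni stores a single vector and needs very few labels, but its analysis requires uniformly distributed data. The standard active learners for general distributions store their queried examples. We show that unlabeled data can replace this storage. Suppose that all but a small fraction of the data lies at distance at least $\gamma$ from the target hyperplane, the distribution being otherwise arbitrary and unknown. We give two learners that keep $\tilde O(d)$ bits, spend $\tilde O(d)$ time per example, and reach error $\varepsilon$ on a stream of length polynomial in $d$, $1/\gamma$ and $1/\varepsilon$. Their label complexity is only polylogarithmic in $1/\gamma$. The first decides about each label on the spot and uses $\tilde O(d/\varepsilon)$ noise-free labels, which is optimal in the worst case up to logarithms. The second may hold one example before asking for its label. It uses $\tilde O(\theta d^2)$ noise-free labels, where $\theta$ is the disagreement coefficient. Both tolerate random classification noise of known rate, with polynomially larger label bounds.

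**Keywords:** active learning, perceptron, bounded memory, disagreement coefficient, Lewis weights

## 1. Introduction

An active learner that watches a long stream has two things to economize: the labels it buys and the data it keeps. Dasgupta, Kalai, and Monteleoni (2009) showed that both economies are possible at once when the data is uniform on the unit sphere in $\mathbb R^d$. Their modified Perceptron learns a homogeneous linear separator to error $\varepsilon$ from about $d\log\frac1\varepsilon$ labels, and it remembers little besides its current hypothesis. They closed by asking for a version that handles general distributions and noise.

If memory is free, general distributions are well understood. The algorithm of Cohn, Atlas, and Ladner (1994), known as CAL, uses about $\theta d\log\frac1\varepsilon$ labels, where $\theta$ is the disagreement coefficient (Hanneke, 2007, 2014). But it stores the examples it has queried, which typically takes $d^2$ numbers or more. So does a cutting-plane method or a whitening matrix. The label bounds we know of for linear memory and general distributions are polynomial in the inverse margin $1/\gamma$. When the data has mass near the boundary, $\gamma$ shrinks with $\varepsilon$, and the exponential saving disappears.

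We show that the saving can be kept in nearly linear memory. The geometric information that the learner cannot afford to store is recomputed, as needed, from unlabeled data. Our basic algorithm has the following form.

```
Start with the whole sphere undecided.
Repeat logarithmically many times:
  Filtering step: Query undecided points, with probabilities
    computed from unlabeled data.
  Update step: Add up the Perceptron updates of the queried points.
    Use unlabeled data to turn this one vector into a hypothesis w.
  Let w decide every undecided point with |w · x| > 1.
```

Throughout, examples are drawn independently from an unknown distribution $D$ on the unit sphere. The target is a unit vector $u$, and a classifier $h$ has error $\mathrm{err}(h)=P[h(x)\ne\mathtt{SGN}(u\cdot x)]$. Each requested label is flipped independently with a known probability $\eta<\frac12$. We put $\beta=1-2\eta$ and
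$$Q=\frac{d}{\beta\gamma\varepsilon\delta},$$
where $d\ge2$ and the learner is given $\gamma,\varepsilon,\delta\in(0,1)$. The notation $\tilde O$ hides powers of $\log Q$.

**UPDATE STEP.**

A sum of a few Perceptron updates is a noisy estimate of the mean update. Measured in Euclidean norm, the noise can swamp a margin of size $\gamma$. We measure it differently. With suitable query probabilities, the noisy sum is, up to a negligible term, the *exact* mean update for slightly perturbed labels. A convex program that involves only unlabeled data then extracts a hypothesis from it. Each round shrinks a margin-weighted potential by a constant factor.

**Theorem 1** *There is a learner with the following guarantee for every $D$ and $u$ such that $P[|u\cdot x|<\gamma]\le\varepsilon/2$. It keeps $\tilde O(d)$ bits, performs $\tilde O(d)$ operations per example, reads $Q^{O(1)}$ examples, and decides whether to query each one before seeing the next. With probability $1-\delta$ it outputs a decision list of error at most $\varepsilon$, and the number of labels it requests is*
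$$\tilde O\!\left(\frac d\varepsilon\right)\ \text{ if }\eta=0,\qquad \tilde O\!\left(\frac{d}{\beta^2\varepsilon^2}\right)\ \text{ in general.}$$

Up to logarithms, the first bound cannot be improved in the worst case, even with unlimited memory (Section 4).

**FILTERING STEP.**

To do better on favorable distributions, the learner must skip the labels it can infer. Let $\mathrm{DIS}(s)$ be the set of points on which some homogeneous separator of error at most $s$ disagrees with $u$. The disagreement coefficient is
$$\theta=\max\Big\{1,\ \sup_{s\ge\varepsilon}\frac{P[\mathrm{DIS}(s)]}{s}\Big\}.$$
The set $\mathrm{DIS}(s)$ may be too complicated to store. We therefore hold a single example and use the unlabeled examples that follow to test whether its label is in doubt.

**Theorem 2** *There is a learner with the following guarantee for every $D$ and $u$ such that $P[|u\cdot x|<\gamma]\le\varepsilon/(1000d)$. It keeps $\tilde O(d)$ bits and one example, whose label it may request while holding it. It performs $\tilde O(d)$ operations per example, reads $Q^{O(1)}$ examples, and is not told $\theta$. With probability $1-\delta$ it outputs a homogeneous linear separator of error at most $\varepsilon$, and the number of labels it requests is*
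$$\tilde O(\theta d^2)\ \text{ if }\eta=0,\qquad \tilde O\!\left(\frac{\theta^2d^3}{\beta^2}\right)\ \text{ in general.}$$

The margin condition holds for some $\gamma>0$ whenever the target hyperplane has probability zero. If $u\cdot x$ has density at most $L$, one can take $\gamma=\varepsilon/(2000dL)$. For every such distribution with bounded $\theta$, the label complexity is polylogarithmic in $1/\varepsilon$.

We prove Theorem 1 in Section 5 and Theorem 2 in Section 6.

## 2. Related Work

The approach of Dasgupta et al. (2009) has been extended to noisy labels on the sphere (Yan and Zhang, 2017) and to a class of well-conditioned distributions that includes the isotropic log-concave ones (Zhang and Li, 2021). Cui, Mignacco, and Mori (2026) study optimal query schedules for online updates on Gaussian data. Without such assumptions, the first-order selective samplers of Cesa-Bianchi, Gentile, and Zaniboni (2006) and Raj and Bach (2022) have guarantees that degrade polynomially in $1/\gamma$.

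Disagreement-based learners apply to every distribution but retain their data. The coefficient $\theta$ is $O(\sqrt d)$ for the uniform distribution (Hanneke, 2007) and $O(\sqrt d\log\frac1\varepsilon)$ for isotropic log-concave distributions (Balcan and Long, 2013). It is invariant under invertible linear maps, and it is bounded under general smoothness conditions (Friedman, 2009). Hopkins et al. (2021) study bounded-memory active learning with enriched queries. Their learner may query any point it currently remembers, and Theorem 2 uses this convention with a single point.

Several results suggest that linear memory should be a serious handicap. Dagan, Kur, and Shamir (2019) prove quadratic space lower bounds for separating a worst-case stream. Blanchard (2024) shows that, with nearly linear memory, finding a feasible point takes a number of separation queries polynomial in $1/\gamma$. In neither setting does the algorithm have a separate supply of unlabeled data. On the positive side, Steinhardt, Valiant, and Wager (2016) convert statistical query learners into low-memory learners when $D$ is known and computation is free. Here $D$ is unknown and the computation is efficient.

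Our proofs borrow several ideas. Deciding the points of large margin and continuing with the rest is due to Blum et al. (1996). Diakonikolas, Gouleakis, and Tzamos (2019) combine it with a convex surrogate. That labels can enter through a single mean vector goes back to Chow (1961); see also Patrini et al. (2016). Clipped linear functions are fitted to such vectors by De et al. (2014).

Our query probabilities are a variant of Lewis weights, computed by the contraction of Cohen and Peng (2015). Lewis weights were used to select labels for $\ell_1$ regression by Chen and Dereziński (2021) and by Parulekar, Parulekar, and Price (2021). For small exponents they resemble the scaling of Forster (2002). We store them by random projections, following Spielman and Srivastava (2011) and the streaming filters of Diakonikolas et al. (2022). The new ingredients are the error representation in Lemma 6, the iteration that exploits it, and the low-memory disagreement test.

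## 3. Preliminaries

Memory means the bits carried from one example to the next. The learner may do real arithmetic on an example in hand and may draw uniform and Gaussian random numbers. Every number it stores is rounded to $O(\log Q)$ bits. We write $t_+=\max(t,0)$, $t_-=\max(-t,0)$ and $\mathrm{clip}(t)=\max(-1,\min(1,t))$.

We use the following terms.

- A quantity is *polynomial* if it is at most $Q^{O(1)}$.
- A function or set of examples is *explicit* if it can be evaluated in $\tilde O(d)$ operations from $\tilde O(d)$ stored bits.
- A procedure is *cheap* if it uses $\tilde O(d)$ bits, $\tilde O(d)$ operations per example, and polynomially many examples.
- *With high probability* means with failure probability at most $Q^{-C}$, for any constant $C$ that we prescribe.

Our procedures are nested to constant depth, and each makes polynomially many calls. Accuracies and failure probabilities can therefore be fixed from the outside in, and they all remain inverse polynomial.

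**Lemma 3** *The following can be computed cheaply, without labels, with high probability, and to any inverse-polynomial Euclidean accuracy.*

*(a) The mean of an explicit, polynomially bounded function with values in $\mathbb R$ or $\mathbb R^d$.*

*(b) The minimizer of $w\mapsto E[F(w;x)]$, provided that this function is strongly convex with inverse-polynomial modulus, and that each $F(\cdot;x)$ is convex with explicit, polynomially bounded gradients on a known ball of polynomial radius containing the minimizer.*

**Proof** For (a), keep a running sum and apply Chebyshev's inequality. For (b), let $B$ be the radius and $G$ the gradient bound. After $n$ steps of projected stochastic gradient descent with step size $B/(G\sqrt n)$, the average iterate has expected suboptimality $O(BG/\sqrt n)$ (Nemirovski et al., 2009). Rounding each iterate by $\tau$ changes each squared distance in that analysis by $O(B\tau)$, which adds $O(G\tau\sqrt n)$ to the bound. Take $n$ and then $1/\tau$ to be large polynomials, and apply Markov's inequality and strong convexity. ■

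The next lemma supplies our substitute for a whitening matrix. Fix a bounded weight function $a\ge0$, an exponent $p\in(0,1]$, and $\mu\in(0,1)$. For a bounded function $\rho\ge1$, define
$$H(\rho)=\mu I+E\big[a(x)\rho(x)^{p-2}xx^{\mathsf T}\big],\qquad(\Gamma\rho)(x)=\max\big\{1,\ \|H(\rho)^{-1/2}x\|\big\}.$$

**Lemma 4** *The map $\Gamma$ has a unique fixed point $\rho^*$, with the following properties.*

*(a) We have $1\le\rho^*\le\mu^{-1/2}$, $\ \|H(\rho^*)^{-1/2}x\|\le\rho^*(x)$, and $E[a\,(\rho^*)^p\,1\{\rho^*>1\}]\le d$.*

*(b) If $\Gamma\rho\le\rho$, then $\rho^*\le\rho$.*

*(c) Suppose that $a$ is explicit, $\sup a$ and $1/\mu$ are polynomial, and $1/p=O(\log Q)$. Then a cheap procedure that uses no labels finds, with high probability, an explicit function $\hat\rho$ with values in $[1,\mu^{-1/2}]$ such that $\rho^*/2\le\hat\rho\le2\rho^*$ outside an exceptional set. The probability of this set can be made smaller than any prescribed inverse polynomial.*

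The proof is in Appendix A.

## 4. A Lower Bound for General Distributions

We first record why Theorem 1 is tight, and hence why a parameter such as $\theta$ must appear in Theorem 2. The construction is a direct sum of copies of an example of Dasgupta (2004).

**Lemma 5** *Let $d\ge3$, $k\ge10$ and $b=\lfloor d/3\rfloor$. There are a distribution $D$ and a random target of margin $\Omega(1/(k^2\sqrt d))$ such that every learner using at most $bk/100$ noise-free labels has expected error at least $0.8/k$.*

**Proof** In each of $b$ orthogonal copies of $\mathbb R^3$, place the $k$ points $(\cos\phi_i,\sin\phi_i,1)/\sqrt2$, where $\phi_i=2\pi i/k$. Let $D$ be uniform on these $bk$ points. In each copy, choose $j$ independently and uniformly, and give the unnormalized target the component $(-\cos\phi_j,-\sin\phi_j,\cos\frac\pi k)$. Point $j$ is then the only negative point in its copy, and the margin is as stated.

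At most $b/10$ copies receive more than $k/10$ queries. In any one copy, the first $k/10$ queries find the negative point with probability at most $1/10$. So in expectation at least $0.8b$ copies end with the negative point uniformly distributed over $n\ge2$ unqueried points. Declaring $i$ of these points negative causes $i+1-2i/n\ge1$ mistakes in expectation. Each point has mass $1/(bk)$. ■

Taking $k=\lfloor1/(4\varepsilon)\rfloor$ shows that $\Omega(d/\varepsilon)$ labels are needed for the guarantee of Theorem 1 with $\delta=\varepsilon$ and $1/\gamma$ polynomial in $d/\varepsilon$.

## 5. A Perceptron Update for Arbitrary Distributions

Section 6 needs a slightly more general setting, which we adopt now. Each example carries a visible *mark* in $\{0,1\}$, and marked examples are independent and identically distributed. Functions of $x$ may depend on its mark. The clean label $y=y(x)\in\{-1,1\}$ is a function of the marked example. Each mark has its own known noise rate, either $0$ or $\eta$.

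Given a soft predictor $g$ with values in $[-1,1]$, the Perceptron update at $x$ is $(y-g(x))x$. The next lemma estimates the mean update. Its error is expressed as a perturbation $f$ of the labels, and this perturbation is especially small where $g$ is already right.

**Lemma 6** *Let $U$ be an explicit set of examples with a common mark, let $g$ be an explicit soft predictor, and put $\ell=|y-g|=1-yg$. Let $\lambda,\zeta\in(0,1]$ be inverse polynomial. Set $V=2/\lambda$ if the labels on $U$ are noise-free, and $V=4/(\beta\lambda)^2$ otherwise.*

*There is a cheap procedure that queries only points of $U$ and decides on the spot. With high probability it uses $O(dV\log Q)$ labels and returns a vector $\Delta$ such that, for some function $f$,*
$$\big\|\Delta-E[1_U\,(y-g+f)\,x]\big\|\le\zeta,\qquad|f|\le\frac{\ell+\lambda}8 .$$

**Proof** Put $\mu=\zeta^2/(9d)$. Apply Lemma 4 with weight $1_U$ and $p=1$ to obtain $\rho^*$ and $\hat\rho$. Let $m=\lceil CV\log Q\rceil$ for a large constant $C$, and read $n=\lceil m\mu^{-1/2}\rceil$ examples. Query each $x\in U$ with probability $m\hat\rho(x)/n\le1$, and return
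$$\Delta=\sum_{x\text{ queried}}\frac{(Y-g(x))\,x}{m\hat\rho(x)} .$$
Here $Y$ is the observed label, divided by $\beta$ in the noisy case. Thus $E\Delta=E[1_U(y-g)x]$.

Choose the exceptional set of $\hat\rho$ so small that, with high probability, none of the $n$ examples lies in it, and omitting it changes $E\Delta$ by at most $\zeta/3$. We analyze the sum with that set omitted. The number of queries is then binomial with mean at most $2mE[1_U\rho^*]\le2m(d+1)$. A Chernoff bound gives the label count.

For the error analysis we use a second set of weights, which the algorithm never computes. Let $\sigma$ be the fixed point for the weight $a=(\ell+\lambda)1_U$, with the same $p$ and $\mu$, and let
$$H=\mu I+E[a\,xx^{\mathsf T}/\sigma].$$
Since $a\ge\lambda1_U$ and $\lambda\le1$,
$$\mu I+E\Big[\frac{a\,xx^{\mathsf T}}{\rho^*/\lambda}\Big]\succeq\lambda^2\Big(\mu I+E\Big[\frac{1_U\,xx^{\mathsf T}}{\rho^*}\Big]\Big).$$
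So the map $\Gamma$ for the weight $a$ does not increase $\rho^*/\lambda$. Lemma 4(b) gives $\sigma\le\rho^*/\lambda$. Hence $\hat\rho\ge\lambda\sigma/2$ outside the exceptional set.

We have $|Y-g|\le G$, where $G=\ell$ without noise and $G=2/\beta$ with noise. In both cases $G/\lambda\le V$ and $G^2/\lambda\le Va$ on $U$.

Fix a vector $\omega$ with $\|\omega\|\le1$. Then $\omega\cdot H^{-1/2}\Delta$ is a sum of $n$ independent terms. Each has magnitude at most $G\sigma/(m\hat\rho)\le2V/m$. Their second moments sum to at most
$$\frac{2}{m\lambda}\,E\Big[1_U\frac{G^2(\omega\cdot H^{-1/2}x)^2}{\sigma}\Big]\le\frac{2V}m\,E\Big[\frac{a\,(\omega\cdot H^{-1/2}x)^2}{\sigma}\Big]\le\frac{2V}m .$$
Let $e=\Delta-E\Delta$. By Bernstein's inequality, for an absolute constant $c>0$,
$$P\big[|\omega\cdot H^{-1/2}e|>\tfrac18\big]\le\xi:=2\exp(-cm/V).\tag{1}$$
The choice of $C$ makes $\xi$ smaller than any prescribed inverse polynomial. Applying (1) to the coordinate vectors shows that $\|H^{-1/2}e\|\le\sqrt d$ with high probability.

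Now expand $e=HH^{-1}e$:
$$e=E[f_0(x)\,x]+\mu H^{-1}e,\qquad f_0(x)=a(x)\,\frac{H^{-1/2}x}{\sigma(x)}\cdot H^{-1/2}e .$$
The last term of $e$ has norm at most $\sqrt{\mu d}=\zeta/3$. Since $\|H^{-1/2}x\|\le\sigma(x)$, we have $|f_0|\le3\sqrt d$ everywhere. By (1), each fixed $x$ satisfies $|f_0(x)|\le a(x)/8$ except with probability $\xi$.

By Markov's inequality, with probability $1-\sqrt\xi$ the set of $x$ violating this bound has mass at most $\sqrt\xi$. Let $f$ be zero on that set and equal to $f_0$ elsewhere. This changes $E[f_0x]$ by at most $3\sqrt{d\xi}\le\zeta/3$. The three errors add up to at most $\zeta$. ■

We can now specify the algorithm. Given an accuracy $\alpha\in(0,1]$, let $T$ be the least positive integer with $(2/3)^T\le\gamma\alpha^2/(560T)$. Then $T=O(\log\frac2{\gamma\alpha})$. Put
$$\lambda_*=\frac{\alpha}{56T},\qquad\zeta=\Big(\frac{\gamma\alpha\lambda_*}{100}\Big)^2.\tag{2}$$
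Each mark $j$ has a tolerance $\lambda_j\in[\lambda_*,\frac18]$, and $\lambda=\lambda(x)$ denotes the tolerance of the mark of $x$. Define
$$\psi_\lambda(s)=(1-\lambda)\,\mathrm{clip}(s/\lambda)+2\lambda\,\mathrm{clip}\big(s-\mathrm{clip}(s)\big),\qquad\varphi_\lambda(s)=\int_0^s\psi_\lambda .$$
The function $\psi_\lambda$ is odd and nondecreasing, so $\varphi_\lambda$ is convex. Also $\psi_\lambda$ equals $1-\lambda$ on $[\lambda,1]$ and $1+\lambda$ on $[2,\infty)$.

> Let $w_0=0$, and let $R_0$ be the whole sphere. For $t=0,\dots,T-1$:
>
> 1. Let $g_t(x)=\mathrm{clip}(w_t\cdot x/\lambda(x))$.
> 2. For each mark $j$, obtain $\Delta_j$ from Lemma 6, applied to the examples in $R_t$ with mark $j$, the predictor $g_t$, tolerance $\lambda_j$ and accuracy $\zeta/4$.
> 3. Estimate $E[1_{R_t}g_t\,x]$ to within $\zeta/4$, and add $\frac12(\Delta_0+\Delta_1)$. Call the result $b_t$.
> 4. Find a point $w_{t+1}$ at which the gradient of
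> $$E[1_{R_t}\varphi_\lambda(w\cdot x)]-b_t\cdot w+\tfrac\zeta2\|w\|^2$$
> has norm at most $\zeta/2$.
> 5. Let $R_{t+1}=R_t\cap\{x:|w_{t+1}\cdot x|\le1\}$.
>
> Output the classifier that predicts $\mathtt{SGN}(w_t\cdot x)$ for the first $t$ with $|w_t\cdot x|>1$, and predicts $+1$ if there is no such $t$.

Figure 1: The basic learner. Only step 2 uses labels, and the output does not depend on marks.

### 5.1 Analysis of the Basic Learner

The sets $R_t$ are explicit, because they are described by at most $T$ stored vectors. The objective in step 4 is $\zeta$-strongly convex, its gradient has a polynomial Lipschitz constant, and its minimizer has norm at most $(\|b_t\|+2)/\zeta$. So Lemma 3 implements steps 3 and 4, and the algorithm is cheap whenever $1/\alpha$ is polynomial. Assume from now on that all its calls succeed.

Fix a round $t$, and write $\ell_t=1-yg_t\in[0,2]$. By Lemma 6, $b_t$ is within $\zeta/2$ of $E[1_{R_t}\tilde y\,x]$, where
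$$\tilde y=g_t+\tfrac12(y-g_t+f),\qquad|f|\le\tfrac18(\ell_t+\lambda).$$
Since $1-y\tilde y=\frac12(\ell_t-yf)$, we have
$$-\frac\lambda{16}\le1-y\tilde y\le\frac{9\ell_t+\lambda}{16},\qquad\text{and so}\qquad-\frac17\le y\tilde y\le1+\frac\lambda{16}.\tag{3}$$
Write $w=w_{t+1}$ and $\psi=\psi_\lambda(w\cdot x)$. Step 4 ensures that
$$\big\|E[1_{R_t}(\psi-\tilde y)\,x]+\zeta w\big\|\le\zeta.\tag{4}$$
The analysis consists of taking the inner product of this vector first with $w$ and then with $u$. The first product shows that few points are decided wrongly.

**Lemma 7** *We have $P[x\in R_t,\ y\,(w\cdot x)<-1]\le7E\lambda$ and $\|w\|\le2/\sqrt\zeta$.*

**Proof** Put $s=w\cdot x$. We claim that
$$s(\psi-\tilde y)\ge-3\lambda+\tfrac12\,1\{ys<-1\}.$$
Note that $s\psi\ge0$, and that $|\tilde y|\le1+\lambda/16$ by (3).

- If $|s|\le\lambda$, the left side is at least $-2\lambda$.
- If $\lambda\le|s|\le2$, then $|\psi|\ge1-\lambda$, so the left side is at least $-\frac{17}8\lambda$.
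- If $|s|\ge2$, then $|\psi|\ge|\tilde y|$, so the left side is nonnegative.
- If $ys<-1$, the left side equals $|s|(|\psi|+y\tilde y)$, which is at least $\frac78-\frac17>\frac12$.

This proves the claim. By (4),
$$\tfrac12P[x\in R_t,\ ys<-1]+\zeta\|w\|^2\le3E\lambda+\zeta\|w\| .$$
The first assertion follows because $\|w\|-\|w\|^2\le\frac14$ and $\zeta\le\lambda_*$. Since $3E\lambda\le1$, we also get $\|w\|^2-\|w\|\le1/\zeta$, which implies the second. ■

The second product shows that the undecided region shrinks. Let $M(x)=y\,(u\cdot x)$, and define the potential
$$\Pi_t=E\big[1_{R_t}\,M_+\,\big((1-\lambda)\ell_t+2\lambda\big)\big].$$

**Lemma 8** *If $E[M_-]\le\zeta$, then $\Pi_{t+1}\le\frac23\Pi_t+6\sqrt\zeta$.*

**Proof** By (4) and Lemma 7,
$$E[1_{R_t}M\,y(\psi-\tilde y)]\ge-\zeta-\zeta\|w\|\ge-3\sqrt\zeta .$$
Since $|\psi-\tilde y|\le3$, replacing $M$ by $M_+$ costs at most $3\zeta$. Therefore
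$$E[1_{R_t}M_+(1-y\psi+\lambda)]\le E[1_{R_t}M_+(1-y\tilde y+\lambda)]+6\sqrt\zeta.\tag{5}$$
With $s=w\cdot x$, the definition of $\psi_\lambda$ gives
$$1-y\psi+\lambda=(1-\lambda)\ell_{t+1}+2\lambda\big(1-y\,\mathrm{clip}(s-\mathrm{clip}(s))\big).$$
This is nonnegative everywhere, and it equals $(1-\lambda)\ell_{t+1}+2\lambda$ on $R_{t+1}$. So the left side of (5) is at least $\Pi_{t+1}$. On the right side, (3) and $\lambda\le\frac18$ give
$$1-y\tilde y+\lambda\le\tfrac9{16}\ell_t+\tfrac{17}{16}\lambda\le\tfrac23\big((1-\lambda)\ell_t+2\lambda\big).\qquad■$$

**Lemma 9** *Suppose that $1/\alpha$ is polynomial, $E[M_-]\le\zeta$, and $E\lambda\le2\lambda_*$. With high probability, the output $h$ of Figure 1 satisfies*
$$P[h(x)\ne y,\ |u\cdot x|\ge\gamma]\le\alpha/2,$$
*and the number of labels requested for mark $j$ is $\tilde O(d/\lambda_j)$ if that mark is noise-free and $\tilde O(d/(\beta\lambda_j)^2)$ otherwise.*

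**Proof** By Lemma 7, the points outside $R_T$ contribute at most $7T\,E\lambda\le\alpha/4$.

Since $\Pi_0\le2$, Lemma 8 gives $\Pi_T\le2(2/3)^T+18\sqrt\zeta$. A point with $|u\cdot x|\ge\gamma$ has either $M_+\ge\gamma$ or $M_-\ge\gamma$. Hence, by (2) and the choice of $T$,
$$P[x\in R_T,\ |u\cdot x|\ge\gamma]\le\frac{\Pi_T}{2\gamma\lambda_*}+\frac\zeta\gamma\le\frac\alpha{10}+\frac{9\alpha}{100}+\frac\alpha{100}<\frac\alpha4 .$$
The label count is that of Lemma 6, multiplied by $T$. ■

**Proof** [of Theorem 1] Give all examples the same mark. Take $y=\mathtt{SGN}(u\cdot x)$, $\alpha=\varepsilon$ and $\lambda=\lambda_*$. Then $M_-=0$, so Lemma 9 applies. The points with $|u\cdot x|<\gamma$ add at most $\varepsilon/2$ to the error. ■

## 6. An Active Learner with a Disagreement Filter

Suppose that we have a classifier $h$ of error at most $r$. We halve its error in three steps.

1. (Lemma 10) For a held example $x$, we search for a separator that is close to $h$ but contradicts it at $x$. The search uses $h$ in place of labels.
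2. We give $x$ mark 1 if the search succeeds. Only an $O(\theta dr)$ fraction of examples receive this mark, and on almost all others the prediction of $h$ is correct.
3. We run the basic learner, buying labels only for mark 1. Since that mark is rare, it can be given a large tolerance.

The search is itself a Perceptron, shown in Figure 2. It cannot simply update on the mean of its disagreements with $h$, because a few errors of $h$ with large margin could outweigh all the rest. Lemma 4 with a small exponent limits their influence. Let $A=200d$.

> Inputs: an explicit classifier $h$, numbers $r>0$ and $\gamma'\in(0,\gamma]$, and optionally a unit vector $z$.
>
> Let $v=0$. Repeat $J=\lceil(125d/\gamma')^2\rceil$ times:
>
> 1. If $z$ is given and $v\cdot z\le0$, add $z$ to $v$ and begin the next repetition.
> 2. Let $W=\{x:h(x)(v\cdot x)\le0\}$. Compute an estimate $\hat\pi$ of $P[W]$, accurate to within $r$. If $\hat\pi\le Ar$, return $v$.
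> 3. Obtain $\hat\rho$ from Lemma 4 with $a=4d\,1_W/\hat\pi$, $\ \mu=\gamma^2$ and $p=1/\log_2(2/\gamma)$. Add an estimate of $E[a\,h\,x/\hat\rho]$ to $v$.
>
> If no vector has been returned, give up.

Figure 2: The search for a separator close to $h$. It requests no labels.

**Lemma 10** *Suppose that $\mathrm{err}(h)\le r$, that $P[|u\cdot x|<\gamma]\le r$, and that $1/r$ and $1/\gamma'$ are polynomial. The search is cheap, apart from the storage of $z$, and with high probability the following hold.*

*(a) Any returned $v$ has error at most $(A+2)r$, and satisfies $v\cdot z>0$ if $z$ is given.*

*(b) If $z$ is not given, or if $u\cdot z\ge\gamma'$, the search returns a vector.*

**Proof** The search is cheap by Lemmas 3 and 4. Assume that all its calls succeed. A returned $v$ agrees with $h$ outside $W$, and $P[W]\le(A+1)r$. Together with step 1, this proves (a).

For (b), consider an execution of step 3, and let $k=E[a\,h\,x/\hat\rho]$. Since $\hat\pi>Ar$, we have $3d\le Ea\le5d$ and $a\le1/(50r)$. So $\|k\|\le5d$, and $v\cdot k\le0$ by the definition of $W$. We now bound $u\cdot k$ from below.

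Call $E[a1_B]$ the weight of a set $B$. The errors of $h$ have weight at most $1/50$, and so do the points with $|u\cdot x|<\gamma$. By Lemma 4(a), the set $\{\rho^*>1\}$ has weight at most $d$. Hence the points with $\rho^*=1$ and $|u\cdot x|\ge\gamma$ have weight at least $1$. It follows that
$$N^2:=u^{\mathsf T}H(\rho^*)u\ge\mu+\gamma^2=2\mu .$$

Let $s(x)=|u\cdot x|/\rho^*(x)$. Cauchy–Schwarz and Lemma 4(a) give $s\le N$. Also $(\rho^*)^p\le\gamma^{-p}\le2$. Therefore
$$\frac{N^2}2\le N^2-\mu=E[a\,s^2(\rho^*)^p]\le2N\,E[as],$$
so $E[as]\ge N/4$. Outside the exceptional set of $\hat\rho$,
$$\frac{h(x)(u\cdot x)}{\hat\rho(x)}\ge\frac{s(x)}2-\frac{5N}2\,1\{h(x)\ne\mathtt{SGN}(u\cdot x)\}.$$
On the exceptional set this inequality fails by at most $2$, and we may take that set to have weight at most $\gamma/100$. Since $N\ge\sqrt2\gamma$,
$$u\cdot k\ge\frac N8-\frac N{20}-\frac\gamma{50}\ge\frac\gamma{12}.$$

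Under the hypothesis of (b), the ideal increment in step 1 or step 3 thus has norm at most $5d$, nonpositive inner product with $v$, and inner product at least $\gamma'/12$ with $u$. Compute each increment, including its rounding, to within $1/(6dJ)$. Then $\|v\|\le6dJ$ throughout. Each update raises $u\cdot v$ by at least $\gamma'/20$, and raises $\|v\|^2$ by at most $36d^2+2\le38d^2$. If all $J$ repetitions made an update, we would have $J\gamma'/20\le d\sqrt{38J}$, contrary to the choice of $J$. ■

**Proof** [of Theorem 2] Let $r_{\min}=\varepsilon/(A+2)$. The margin assumption gives $P[|u\cdot x|<\gamma]\le r_{\min}/4$.

Start with the constant classifier and with the value $r\in[1,2)$ for which $r/r_{\min}$ is a power of two. We describe a stage that turns an explicit classifier $h$ of error at most $r\ge2r_{\min}$ into one of error at most $\alpha=r/2$. Let $T$, $\lambda_*$ and $\zeta$ be as in (2) for this $\alpha$.

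*Marks.* To produce a marked example, hold the next example $x$. Run the search on the examples that follow, with $z=-h(x)x$, with $\gamma'=\zeta/2$, and with failure probability at most $\zeta/2$. The mark is 1 if the search returns a vector, and 0 otherwise. Each run uses fresh examples and fresh randomness, so marked examples are independent and identically distributed.

Define $y=\mathtt{SGN}(u\cdot x)$ for mark 1, and $y=h(x)$ for mark 0. Requests for mark 0 are answered by the learner itself, without noise. Requests for mark 1 are passed to the labeler while $x$ is still held.

If $h$ errs at $x$ and $|u\cdot x|\ge\gamma'$, then $u\cdot z\ge\gamma'$. By Lemma 10(b), such a point receives mark 0 with probability at most $\zeta/2$. Consequently
$$P[y\ne\mathtt{SGN}(u\cdot x),\ |u\cdot x|\ge\gamma']\le\zeta/2,\qquad E[M_-]\le\gamma'+\zeta/2=\zeta.\tag{6}$$

Let $q$ be the probability of mark 1. Suppose that $x$ receives mark 1, that $h$ is correct at $x$, and that the conclusion of Lemma 10(a) holds. Then the returned vector shows that $x\in\mathrm{DIS}((A+2)r)$. Since $(A+2)r\ge\varepsilon$,
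$$q\le r+\zeta/2+\theta(A+2)r=O(\theta dr).\tag{7}$$

*Learning.* Without using labels, compute $\hat q\in(0,1]$ such that $q\le\hat q\le q+r$. Run the basic learner on the marked examples with
$$\lambda_0=\lambda_*,\qquad\lambda_1=\min\Big\{\frac18,\ \frac{\lambda_*}{\hat q}\Big\}.$$
Both tolerances lie in $[\lambda_*,\frac18]$, and $E\lambda\le2\lambda_*$. By (6) and Lemma 9, the new classifier has error at most
$$\frac\alpha2+\frac\zeta2+P[|u\cdot x|<\gamma]\le\alpha .$$
By (7), $1/\lambda_1\le8+\hat q/\lambda_*=\tilde O(\theta d)$. So the stage buys $\tilde O(\theta d^2)$ labels if $\eta=0$, and $\tilde O(\theta^2d^3/\beta^2)$ labels otherwise.

*Resources.* At any moment the learner stores $h$, the state of the basic learner, the state of one search, and one example. A stage reads polynomially many marked examples, and each of them costs polynomially many ordinary ones. The new classifier is a list of $T$ vectors that refers neither to $h$ nor to the marks. Hence $h$ can be discarded, and the costs do not compound from one stage to the next.

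After $O(\log\frac d\varepsilon)$ stages we have a classifier of error at most $r_{\min}$. Run the search once more, with $r=r_{\min}$, $\gamma'=\gamma$ and no $z$. By Lemma 10 it returns a separator of error at most $(A+2)r_{\min}=\varepsilon$. A union bound over the stages and this last call completes the proof. ■

## 7. Discussion and Conclusions

Exponential label savings in nearly linear memory do not depend on the symmetry of the sphere. They are available whenever the disagreement coefficient is bounded and $1/\gamma$ is polynomial in $1/\varepsilon$, provided that the learner may hold one example. Table 1 compares the noise-free bounds.

| | Distribution | Labels | Memory | Query decisions |
|---|---|---|---|---|
| Perceptron | any, margin $\gamma$ | $\tilde O(1/(\gamma^2\varepsilon))$ | $\tilde O(d)$ | queries everything |
| Dasgupta et al. (2009) | uniform | $\tilde O(d)$ | $\tilde O(d)$ | on the spot |
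| CAL | any | $\tilde O(\theta d)$ | the queried examples | on the spot |
| Theorem 1 | any, margin $\gamma$ on most points | $\tilde O(d/\varepsilon)$ | $\tilde O(d)$ | on the spot |
| Theorem 2 | any, margin $\gamma$ on most points | $\tilde O(\theta d^2)$ | $\tilde O(d)$ and one example | while holding the example |

Table 1: Noise-free learning of homogeneous linear separators. Logarithmic factors, including those in $1/\varepsilon$ and $1/\gamma$, are suppressed.

The generality has a cost. On the uniform distribution, the algorithm of Dasgupta et al. is simpler and uses fewer labels. It also bounds the prediction mistakes made during learning, which we do not. Our stream length is polynomial in $1/\gamma$, and we have not tried to keep the degree small.

The factor $d$ between Theorem 2 and CAL is not forced by memory alone. One can replace Figure 2 by an enumeration of a grid that approximates every unit vector to within $\gamma'/2$, returning the first $v$ with $v\cdot z>0$ and $\hat\pi\le3r$. Hoeffding's inequality makes all the estimates accurate at once, and the grid point nearest to $u$ has $P[W]\le2r$. So conclusions (a) and (b) of Lemma 10 hold with $A=3$. This gives $\tilde O(\theta d)$ noise-free labels in the same memory, at the price of a stream of length $\exp(\tilde O(d))$.

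Three questions remain open.

1. Can $\tilde O(\theta d)$ labels be achieved with nearly linear memory and a polynomial stream?
2. Can the held example in Theorem 2 be avoided?
3. What error can such a learner guarantee under adversarial label noise?

## Appendix A. Proof of Lemma 4

**Proof** If $\rho\le\rho'$, then $H(\rho)\succeq H(\rho')$, so $\Gamma\rho\le\Gamma\rho'$. For a constant $c\ge1$ we have $H(c\rho)\succeq c^{p-2}H(\rho)$, so $\Gamma(c\rho)\le c^{1-p/2}\Gamma\rho$. Hence $\Gamma$ contracts the metric $\sup_x|\ln(\rho(x)/\rho'(x))|$ by the factor $1-p/2$. The bounded measurable functions $\rho\ge1$ are complete in this metric. So there is a unique fixed point, and the iterates of $\Gamma$ converge to it from every starting point.

If $\Gamma\rho\le\rho$, the iterates starting from $\rho$ decrease, which proves (b). The first two claims of (a) follow from the definition of $\Gamma$. For the third, write $H=H(\rho^*)$. Where $\rho^*>1$ we have $(\rho^*)^2=x^{\mathsf T}H^{-1}x$, and so
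$$E[a(\rho^*)^p1\{\rho^*>1\}]\le E[a(\rho^*)^{p-2}x^{\mathsf T}H^{-1}x]=\mathrm{tr}\big(H^{-1}(H-\mu I)\big)\le d .$$

For (c), we iterate $\Gamma$ approximately, starting from $\rho_0=1$. Let $\kappa=p/20$ and $k=\lceil C\kappa^{-2}\log Q\rceil$. Suppose that $\rho_i$ is explicit, and now write $H=H(\rho_i)$. In one pass over $n$ fresh examples, accumulate the vectors
$$c_j=\sqrt\mu\,G_j+\frac1{\sqrt n}\sum_{l=1}^nG_{jl}\sqrt{a(x_l)\rho_i(x_l)^{p-2}}\;x_l,\qquad j=1,\dots,k,$$
where the vectors $G_j$ and the scalars $G_{jl}$ are independent standard Gaussians.

Given the examples, the $c_j$ are independent centered Gaussians whose covariance is the empirical version $\hat H$ of $H$. For a large enough polynomial $n$, Chebyshev's inequality gives $\|\hat H-H\|\le\kappa\mu$ with high probability. The $c_j$ also have polynomial norm with high probability.

Apply Lemma 3(b) to $\frac12z^{\mathsf T}Hz-c_j\cdot z$ to find $z_j$ within distance $\kappa$ of $H^{-1}c_j$, all rounding included. Define $\rho_{i+1}(x)$ to be
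$$\Big(\frac1k\sum_{j=1}^k(z_j\cdot x)^2\Big)^{1/2},$$
truncated to the interval $[1,\mu^{-1/2}]$. This function is explicit, and the vectors describing $\rho_i$ can now be discarded.

For a fixed $x$, the numbers $x\cdot H^{-1}c_j$ are independent centered Gaussians. Their variance is within a factor $1\pm\kappa$ of $x^{\mathsf T}H^{-1}x$. By the chi-squared tail bound, their root mean square is within a factor $e^{\pm2\kappa}$ of $\|H^{-1/2}x\|$ with high probability. Using $z_j$ in place of $H^{-1}c_j$ changes it by at most $\kappa$. After truncation, therefore,
$$\big|\ln\big(\rho_{i+1}(x)/(\Gamma\rho_i)(x)\big)\big|\le3\kappa .$$
By Markov's inequality, with high probability this holds outside a set $B_{i+1}$ whose mass is below any prescribed inverse polynomial. In particular we may require $P[B_{i+1}]\sup a\le\kappa\mu$.

Suppose that $|\ln(\rho_i/\rho^*)|\le s_i$ outside $B_i$. Let $\tilde\rho$ equal $\rho_i$ outside $B_i$ and $\rho^*$ on $B_i$. Then $\|H(\tilde\rho)-H(\rho_i)\|\le\kappa\mu$, so $|\ln(\Gamma\tilde\rho/\Gamma\rho_i)|\le\kappa$ everywhere. By contraction, we can take
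$$s_{i+1}=(1-p/2)s_i+4\kappa .$$
We start with $B_0$ empty and $s_0\le\ln(1/\mu)$, and the recursion has limit $8\kappa/p=0.4<\ln2$. So $s_i\le\ln2$ after polylogarithmically many iterations, and we output $\hat\rho=\rho_i$. ■

## References

M.-F. Balcan and P. M. Long. Active and passive learning of linear separators under log-concave distributions. In *COLT*, 2013.

M. Blanchard. Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems. In *FOCS*, 2024.

A. Blum, A. Frieze, R. Kannan, and S. Vempala. A polynomial-time algorithm for learning noisy linear threshold functions. In *FOCS*, 1996.

N. Cesa-Bianchi, C. Gentile, and L. Zaniboni. Worst-case analysis of selective sampling for linear classification. *Journal of Machine Learning Research*, 7, 2006.

X. Chen and M. Dereziński. Query complexity of least absolute deviation regression via robust uniform convergence. In *COLT*, 2021.

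C. K. Chow. On the characterization of threshold functions. In *Symposium on Switching Circuit Theory and Logical Design*, 1961.

M. B. Cohen and R. Peng. $\ell_p$ row sampling by Lewis weights. In *STOC*, 2015.

D. Cohn, L. Atlas, and R. Ladner. Improving generalization with active learning. *Machine Learning*, 15(2):201–221, 1994.

H. Cui, F. Mignacco, and F. Mori. Towards optimal selection schedules for online active learning. arXiv:2610.23477, 2026.

Y. Dagan, G. Kur, and O. Shamir. Space lower bounds for linear prediction in the streaming model. In *COLT*, 2019.

S. Dasgupta. Analysis of a greedy active learning strategy. In *NIPS*, 2004.

S. Dasgupta, A. T. Kalai, and C. Monteleoni. Analysis of perceptron-based active learning. *Journal of Machine Learning Research*, 10:281–299, 2009.

A. De, I. Diakonikolas, V. Feldman, and R. A. Servedio. Nearly optimal solutions for the Chow parameters problem and low-weight approximation of halfspaces. *Journal of the ACM*, 61(2), 2014.

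I. Diakonikolas, T. Gouleakis, and C. Tzamos. Distribution-independent PAC learning of halfspaces with Massart noise. In *NeurIPS*, 2019.

I. Diakonikolas, D. M. Kane, A. Pensia, and T. Pittas. Streaming algorithms for high-dimensional robust statistics. In *ICML*, 2022.

J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *Journal of Computer and System Sciences*, 65(4), 2002.

E. Friedman. Active learning for smooth problems. In *COLT*, 2009.

S. Hanneke. A bound on the label complexity of agnostic active learning. In *ICML*, 2007.

S. Hanneke. Theory of disagreement-based active learning. *Foundations and Trends in Machine Learning*, 7(2–3), 2014.

M. Hopkins, D. Kane, S. Lovett, and M. Moshkovitz. Bounded memory active learning through enriched queries. In *COLT*, 2021.

A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM Journal on Optimization*, 19(4), 2009.

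A. Parulekar, A. Parulekar, and E. Price. L1 regression with Lewis weights subsampling. In *APPROX/RANDOM*, 2021.

G. Patrini, F. Nielsen, R. Nock, and M. Carioni. Loss factorization, weakly supervised learning and label noise robustness. In *ICML*, 2016.

A. Raj and F. Bach. Convergence of uncertainty sampling for active learning. In *ICML*, 2022.

D. A. Spielman and N. Srivastava. Graph sparsification by effective resistances. *SIAM Journal on Computing*, 40(6), 2011.

J. Steinhardt, G. Valiant, and S. Wager. Memory, communication, and statistical queries. In *COLT*, 2016.

S. Yan and C. Zhang. Revisiting Perceptron: Efficient and label-optimal learning of halfspaces. In *NIPS*, 2017.

C. Zhang and Y. Li. Improved algorithms for efficient active learning halfspaces with Massart and Tsybakov noise. In *COLT*, 2021.
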